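# Global Power Optimization of Large Wind Farms by Induction Control: A Sharp Threshold Between Hidden Concavity and NP-Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed methods can coordinate the axial induction factors of a large wind farm within seconds, but their guarantees stop at stationary points. This paper determines when global optimality can be guaranteed. It treats the steady-state model with root-sum-square wake superposition, a common increasing concave power curve, a common control range, and arbitrary wake graphs of bounded wake strength. One scalar inequality decides the question. If it holds, a change of each turbine's own variable makes the power of every farm concave. If it holds strictly, a distributed method reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds, independently of the farm size $n$. If it fails, nonglobal local maxima occur, and attaining some fixed relative accuracy is NP-hard and takes $\Omega(\log n)$ rounds. The hard instances are abstract wake graphs and are not claimed to be planar layouts. For actuator disk turbines the threshold is found in closed form. In particular, if every turbine receives at least two thirds of the free-stream speed when all induction factors equal $1/3$, then every stationary point over the range $[1/5,1/3]$ is globally optimal. Under the same condition, 96.8% of the optimum over the range $[0.1,0.33]$ is reached in a constant number of rounds.**

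***Index Terms*—Large wind farms, induction control, global optimization, hidden concavity, distributed optimization, computational complexity.**

## I. Introduction

Wind farms keep growing, and much of their capacity stands in the wakes of other turbines. A turbine that maximizes its own output leaves slower air to the turbines behind it. Derating upstream turbines can therefore raise the total output. The best derating changes with the wind, so the resulting nonconvex problem must be solved repeatedly and quickly.

Data-driven methods search for good actions using measurements. The learning rules in [2] find a global optimum over a finite action set asymptotically, without a polynomial bound on the time needed.

Model-based methods are much faster. They include sequential convex programming [3] and distributed primal-dual iterations [4]. Xu, Chu, Geng and Nian [1] gave a distributed alternating direction method of multipliers (ADMM) that respects the control constraints, and proved that it converges to the set of stationary points. In their simulations, ADMM and centralized gradient ascent give almost the same power gain for every tested farm size and wind direction. This agreement suggests that the problem has more structure than a general nonconvex program. However, stationarity alone gives no bound on the power that is lost.

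Global results are available in other settings. Single-row cascades can be solved by dynamic programming [5]–[7]. Bestehorn *et al.* [8] solve discretized yaw control by integer programming and prove that the general yaw problem is strongly NP-hard. To our knowledge, neither an efficient global guarantee on general wake graphs nor a hardness theorem is known for the explicit induction model of [1], [2].

This paper proves both, and shows that they meet at an exact threshold. The contributions are as follows.

(a) For a fixed power curve, control range and bound on the wake strength, we give a necessary and sufficient condition for all stationary points of all farms to be globally optimal. Under this condition the problem is concave in suitable local variables, and any fixed accuracy is reached in a number of rounds independent of the farm.

(b) Whenever the condition fails, approximation on general wake graphs is NP-hard, and no distributed method has a size-independent round count. This holds even for identical turbines and bounded degree.

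(c) We compute the threshold for actuator disk turbines and give a relaxation that remains useful beyond it. For the control range of [1] and wake strength at most one, the relaxation guarantees 96.8% of the global optimum.

Convexification by a change of variables is well known, for instance in wireless power control [9]; see also [10]. Our alternative between a convex formulation and an encoding of MAX-CUT parallels the dichotomy of Thapper and Živný [11] for finite domains. Their theorem does not apply here, because the controls are continuous and each turbine has only one inflow.

Section II states the problem. Section III introduces the change of variables and the distributed method. Section IV gives the main theorems, and Section V specializes them to actuator disk turbines. Section VI concludes. The proofs are in the appendices.

## II. Wind Farm Model and Optimization Problem

This section describes the power model and the class of farms under study.

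### A. Power Model

A farm consists of turbines $1,\dots,n$ and a directed acyclic wake graph. Let $\mathcal N_i$ and $\bar{\mathcal N}_i$ be the upstream and downstream neighbors of turbine $i$. Each edge $(j,i)$ has a coefficient $a_{ji}>0$. The axial induction factor $u_i$ lies in $I=[\ell,b]$, where $0<\ell<b$. The relative wind speed deficit and the power of turbine $i$ are

$$
\delta_i(\boldsymbol u)=\Big(\sum_{j\in\mathcal N_i}a_{ji}^2u_j^2\Big)^{1/2},\qquad
P_i(\boldsymbol u)=\omega_i\,C(u_i)\,\big(1-\delta_i(\boldsymbol u)\big)^3. \tag{1}
$$

Here $C$ is the power curve. The weight $\omega_i>0$ collects the air density, rotor area, loss factor and cubed free-stream speed. An actuator disk turbine has

$$
C(u)=u(1-u)^2,\qquad b\le 1/3. \tag{2}
$$

The Park model of [2] and the FLORIS model as used in [1] have the form (1)–(2). In the notation of [1], $a_{ji}=2\sum_q c_{j,q}a_{j,i,q}$.

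### B. Problem Formulation

The problem is to find

$$
P^*=\max_{\boldsymbol u\in I^n}P(\boldsymbol u),\qquad P=\sum_{i=1}^nP_i. \tag{3}
$$

An action $\boldsymbol u\in I^n$ is *stationary* if $\nabla P(\boldsymbol u)^T(\boldsymbol v-\boldsymbol u)\le0$ for all $\boldsymbol v\in I^n$. The *wake strength* at turbine $i$ is

$$
\alpha_i=\Big(\sum_{j\in\mathcal N_i}a_{ji}^2\Big)^{1/2}.
$$

The following assumptions hold throughout.

*Assumption 1:* $C$ is twice continuously differentiable, $C>0$ and $C''<0$ on $I$, and $C'>0$ on $[\ell,b)$.

*Assumption 2:* $\alpha_i\le\alpha$ for all $i$, where $0<\alpha<1/b$.

For fixed $C$ and $I$, let $\mathcal F(\alpha)$ be the class of all farms satisfying Assumption 2. Their sizes, graphs and weights are otherwise arbitrary.

*Remark 1:* Under the greedy policy $u_j\equiv b$, turbine $i$ receives the fraction $1-\alpha_ib$ of the free-stream speed. Thus $\alpha$ is determined by the slowest inflow in greedy operation. For an indication of scale, an aligned Park row with a spacing of seven diameters and expansion coefficient $0.05$ has $\alpha_i^2\le\sum_{m\ge1}4(1+0.7m)^{-4}<0.85^2$.

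## III. Concavity-Based Distributed Power Optimization

This section rewrites each turbine's power as a geometric mean and derives a distributed method from that form.

### A. Wind Farm Power as a Sum of Geometric Means

Choose $\sigma>0$ and $\bar\alpha\in[\alpha,1/b)$. Put $p=1+\sigma$ and $q=1+1/\sigma$, so that $1/p+1/q=1$. Each turbine uses the variable

$$
z_i=(1-\bar\alpha u_i)^{3q}. \tag{4}
$$

This is a smooth bijection from $I$ onto an interval $\mathcal Z\subset(0,1)$, with nonzero derivative. It therefore preserves stationarity. Define $G(z_i)=C(u_i)^p$ and $Z_i(\boldsymbol z)=(1-\delta_i)^{3q}$. Then

$$
P_i=\omega_i\,G(z_i)^{1/p}\,Z_i(\boldsymbol z)^{1/q}. \tag{5}
$$

Lemma 1 in Appendix A shows that $Z_i$ is always concave. A geometric mean of positive concave functions is concave, so only the scalar function $G$ remains to be examined. For $\bar\alpha=\alpha$, differentiation gives

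$$
G''(z)=\frac{p\,C(u)^{p-1}}{(dz/du)^2}\,\Delta_\sigma(u), \tag{6}
$$

where

$$
\Delta_\sigma(u)=C''(u)+\sigma\frac{C'(u)^2}{C(u)}+\Big(2+\frac3\sigma\Big)\frac{\alpha\,C'(u)}{1-\alpha u}. \tag{7}
$$

For general $\bar\alpha$, the same formulas hold with $\bar\alpha$ in place of $\alpha$. This leads to the condition

$$
\text{there is }\sigma>0\text{ such that }\Delta_\sigma(u)\le0\text{ for all }u\in I. \tag{H}
$$

We say that (H) holds *strictly* if $\Delta_\sigma<0$ on $I$ for some $\sigma>0$.

### B. Distributed Method

The method is projected gradient ascent in $\boldsymbol z$, with the local scaling

$$
d_i=\omega_i+\sum_{j\in\bar{\mathcal N}_i}\omega_j\,a_{ij}^2/\alpha_j. \tag{8}
$$

It uses a concave function $\hat G\ge G$ and the corresponding curve $\hat C(u)=\hat G(z)^{1/p}$. When (H) holds, we take $\hat G=G$ and $\hat C=C$.

---

**Algorithm 1:** Distributed Power Optimization at Turbine $i$

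**Initialization:** any $u_i^0\in I$, the corresponding $z_i^0$, and a step parameter $L$.

**For** $k=0,1,\dots$

**Step 1: Upstream communication.** Receive $u_j^k$ from all $j\in\mathcal N_i$ and compute $\delta_i^k$.

**Step 2: Price update.** If $\mathcal N_i\ne\varnothing$, set $\pi_i^k=3\omega_i\hat C(u_i^k)(1-\delta_i^k)^2/\delta_i^k$.

**Step 3: Downstream communication.** Receive $\pi_j^k$ from all $j\in\bar{\mathcal N}_i$ and compute

$$
g_i^k=\omega_i\hat C'(u_i^k)(1-\delta_i^k)^3-u_i^k\sum_{j\in\bar{\mathcal N}_i}a_{ij}^2\pi_j^k .
$$

**Step 4: Action update.** Set

$$
z_i^{k+1}=\Pi_{\mathcal Z}\Big(z_i^k-\frac{g_i^k}{3q\bar\alpha(1-\bar\alpha u_i^k)^{3q-1}L\,d_i}\Big)
$$

and recover $u_i^{k+1}$ from (4).

---

Here $\Pi_{\mathcal Z}$ is projection onto $\mathcal Z$. Every iterate is feasible. Each iteration takes two rounds and sends one scalar in each direction along each wake edge.

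## IV. Global Optimality and Complexity

This section shows that (H) is necessary as well as sufficient, and then discusses the consequences.

### A. Threshold Analysis

In the lower bound below, a distributed algorithm communicates along wake edges, in both directions, in synchronous rounds. It may know $n$ and use unique identifiers, randomness, unlimited messages and unlimited local computation.

***Theorem 1:*** Fix $C$, $I$ and $\alpha$ as in Assumptions 1 and 2.

(a) Suppose (H) holds. Take its $\sigma$ and $\bar\alpha=\alpha$. For every farm in $\mathcal F(\alpha)$, every $P_i$ is concave in $\boldsymbol z$, and every stationary point of (3) is a global maximizer. For a suitable $L$, Algorithm 1 satisfies

$$
P(\boldsymbol u^k)\ge(1-c/k)\,P^*,\qquad k\ge1. \tag{9}
$$

If (H) holds strictly, the stationary point is unique. With the corresponding $\sigma$, a suitable $\bar\alpha>\alpha$ and a suitable $L$,

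$$
P(\boldsymbol u^k)\ge(1-c\,r^k)\,P^*,\qquad k\ge1, \tag{10}
$$

where $0<r<1$. All parameters and constants depend only on $C$, $I$ and $\alpha$.

(b) Suppose (H) fails. Then some farm in $\mathcal F(\alpha)$ has a local maximizer that is not global. Moreover, there is $\varepsilon_0>0$ for which the following hold, even among farms in $\mathcal F(\alpha)$ with $\omega_i=1$, rational coefficients and degree bounded by a constant depending on $C$, $I$ and $\alpha$.

1. It is NP-hard to find $\boldsymbol u\in I^n$ with $P(\boldsymbol u)\ge(1-\varepsilon_0)P^*$.
2. Every distributed algorithm that guarantees expected power at least $(1-\varepsilon_0)P^*$ needs $\Omega(\log n)$ rounds for infinitely many $n$.

*Proof:* See Appendices A and B. ■

Beyond the threshold, the loss is bounded by the distance of the single function $G$ from concavity.

***Theorem 2:*** Under Assumptions 1 and 2, take any $\sigma>0$ and $\bar\alpha=\alpha$. Let $\hat G$ be concave, continuously differentiable and piecewise $C^2$ on $\mathcal Z$, with $G\le\hat G\le\gamma^pG$. There are constants $L$ and $c$ such that, on every farm in $\mathcal F(\alpha)$, Algorithm 1 satisfies

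$$
P(\boldsymbol u^k)\ge\gamma^{-1}(1-c/k)\,P^*,\qquad k\ge 1. \tag{11}
$$

*Proof:* See Appendix A. ■

### B. Discussion

(a) Under (H), any guarantee of stationarity becomes a guarantee of global optimality. In particular, under the assumptions of [1, Corollary 1], the ADMM of [1] converges to the set of global maximizers with no modification.

(b) The variables (4) do not depend on the wake graph. Suppose one action must serve several wind conditions, all within $\mathcal F(\alpha)$, and (H) holds. Then the expected power and the worst-case power are concave in $\boldsymbol z$. Concavity also survives capping each $P_i$ at a rated value.

(c) The farms in Theorem 1(b) are weighted wake graphs. We do not show that they arise from turbine positions under a particular wake shape. The threshold is therefore exact among guarantees that depend only on $C$, $I$ and $\alpha$. Further information about a farm can give more, as Corollary 2(b) illustrates.

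## V. Results for Actuator Disk Turbines

This section evaluates the theorems for the curve (2). The corollaries are proved in Appendix C.

### A. Different Control Ranges

***Corollary 1:*** For (2), condition (H) holds if and only if $\alpha\le\alpha_c(\ell)$, where

$$
\frac1{\alpha_c(\ell)}=\ell+\frac{(1-\ell)(1-3\ell)}{4\ell(2-3\ell)^2}\Big(\sqrt{15\ell^2-10\ell+3}+\sqrt3\,(1-3\ell)\Big)^2. \tag{12}
$$

It holds strictly if and only if $\alpha<\alpha_c(\ell)$.

Table I lists rounded values. The derating is $1-C(\ell)/C(1/3)$, and the last column is $1-\alpha_c(\ell)/3$.

**TABLE I. Threshold for $I=[\ell,1/3]$**

| $\ell$ | Largest allowed derating | $\alpha_c(\ell)$ | Smallest admissible greedy inflow / free stream |
|---|---|---|---|
| 0.100 | 45.3% | 0.249 | 0.917 |
| 0.150 | 26.8% | 0.533 | 0.822 |
| 0.175 | 19.6% | 0.745 | 0.752 |
| 0.200 | 13.6% | 1.018 | 0.661 |
| 0.250 | 5.1% | 1.756 | 0.415 |

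One case is especially simple. For $\alpha=\sigma=1$, (7) reduces to

$$
\Delta_1(u)=(1-5u)/u. \tag{13}
$$

Hence, on $[1/5,1/3]^n$, the power of every farm with wake strength at most one is concave in the variables $(1-u_i)^6$.

### B. The Control Range $[0.1,0.33]$

This is the range used in [1]. Define the downstream load of a farm by $\beta=\max_i(d_i/\omega_i-1)$.

***Corollary 2:*** Let $C$ be given by (2) and let $I=[0.1,0.33]$.

(a) On $\mathcal F(1)$, Theorem 2 applies with $\gamma^{-1}=\sqrt{15/16}>0.968$. Hence a fixed number of iterations yields at least 96.8% of $P^*$ on every such farm. In addition, every stationary point with all $u_i\ge1/4$ is a global maximizer.

(b) If $\alpha\le0.55$ and $\beta\le0.55$, then (3) has exactly one stationary point, and it is the global maximizer.

Since $1>\alpha_c(0.1)$, Theorem 1(b) shows that the guarantee in (a) cannot be brought arbitrarily close to 100% in a size-independent number of rounds. Unless $\mathrm P=\mathrm{NP}$, this cannot be done in polynomial time either.

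## VI. Conclusion

For steady-state induction control with root-sum-square superposition on general wake graphs, condition (H) separates two regimes exactly. When it holds, the problem is concave in local variables, and turbine-to-turbine messages find the global optimum to any fixed accuracy in a size-independent number of rounds. When it fails, the model encodes MAX-CUT, although a concave relaxation still gives an explicit guarantee. It remains open whether planar layouts with realistic spacing can be hard, and whether yaw control has a comparable threshold.

## Appendix A: Proof of Theorem 1(a) and Theorem 2

Dots denote derivatives along a line $\boldsymbol z+t\boldsymbol\xi$. The notation $X\asymp Y$ means that each side is bounded by a constant multiple of the other. No constant in this appendix depends on the farm. Put

$$
Q_i=\alpha_i^{-1}\sum_{j\in\mathcal N_i}a_{ji}^2\xi_j^2,
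$$

with $Q_i=0$ if $\mathcal N_i=\varnothing$.

The first lemma is a quantitative form of the classical argument for convexity of quasi-arithmetic means [12, Ch. III].

***Lemma 1:*** There are $c_1,c_2>0$ such that, on $\mathcal Z^n$,

$$
c_1(\bar\alpha-\alpha)Q_i\le-\ddot Z_i\le c_2Q_i,\qquad \dot Z_i^2\le c_2Q_i. \tag{14}
$$

*Proof:* If $\mathcal N_i=\varnothing$, then $Z_i=1$ and there is nothing to prove. Otherwise let $\nu=3q>3$ and $H(s)=(1-\sqrt s)^\nu$ on $(0,1)$. Then $H'<0$ and

$$
R(s):=-\frac{H'(s)}{H''(s)}=2s\,\phi(\sqrt s),\qquad \phi(y)=\frac{1-y}{1+(\nu-2)y}.
$$

With $y=\sqrt s$, we have $R'(s)=2\phi(y)+y\phi'(y)$. The derivative of this expression in $y$ is

$$
-\frac{(\nu-1)\,(3+(\nu-2)y)}{(1+(\nu-2)y)^3}<0.
$$

Thus $R$ is positive and concave.

For $j\in\mathcal N_i$, set $s_j=(\bar\alpha u_j)^2$ and $w_j=a_{ji}^2/\bar\alpha^2$. Also set

$$
W=\sum_jw_j=\alpha_i^2/\bar\alpha^2\le1,\qquad \bar s=\sum_jw_js_j=\delta_i^2 .
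$$

Then $z_j=H(s_j)$ and $Z_i=H(\bar s)$. Since $\ddot z_j=0$, we have $\ddot s_j=\dot s_j^2/R(s_j)$. Therefore

$$
-\ddot Z_i=|H'(\bar s)|\Big(S-\frac{(\sum_jw_j\dot s_j)^2}{R(\bar s)}\Big),\qquad S=\sum_j\frac{w_j\dot s_j^2}{R(s_j)}. \tag{15}
$$

The Cauchy–Schwarz and Jensen inequalities give

$$
\Big(\sum_jw_j\dot s_j\Big)^2\le S\sum_jw_jR(s_j)\le S\,W R(\bar s/W). \tag{16}
$$

Let $\bar y=\delta_i/\sqrt W$. Then $\bar y\in[\bar\alpha\ell,\bar\alpha b]$ and $\bar y\ge\delta_i$, so

$$
\frac{WR(\bar s/W)}{R(\bar s)}=\frac{\phi(\bar y)}{\phi(\delta_i)}\le\frac{1-\bar y}{1-\delta_i}\le1-(1-\sqrt W)\bar y\le1-(\bar\alpha-\alpha)\ell. \tag{17}
$$

By (15)–(17),

$$
(\bar\alpha-\alpha)\ell\,|H'(\bar s)|S\le-\ddot Z_i\le|H'(\bar s)|S.
$$

Since $|H'|R\le\nu$, (16) and (17) also give

$$
\dot Z_i^2\le H'(\bar s)^2R(\bar s)S\le\nu|H'(\bar s)|S.
$$

Each $s_j$ lies in a fixed compact subset of $(0,1)$, so $S\asymp\sum_ja_{ji}^2\xi_j^2$. Moreover, $\alpha_i\ell\le\delta_i\le\alpha_ib\le\alpha b<1$, so

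$$
|H'(\bar s)|=\frac{\nu(1-\delta_i)^{\nu-1}}{2\delta_i}\asymp\frac1{\alpha_i}.
$$

Hence $|H'(\bar s)|S\asymp Q_i$, and (14) follows. ■

*Proof of Theorem 1(a) and Theorem 2:* Under (H), the function $\hat G=G$ is concave by (6). If (H) holds strictly, compactness of $I$ lets us choose $\bar\alpha>\alpha$ so that $G''<0$ on $\mathcal Z$.

In all cases, put $T_i=\hat G(z_i)^{1/p}Z_i^{1/q}$ and $\hat P=\sum_i\omega_iT_i$. Along a line, $T_i$ is continuously differentiable and piecewise $C^2$, with

$$
-\frac{\ddot T_i}{T_i}=\frac1{pq}\Big(\frac{\hat G'\xi_i}{\hat G}-\frac{\dot Z_i}{Z_i}\Big)^2-\frac{\hat G''\xi_i^2}{p\hat G}-\frac{\ddot Z_i}{qZ_i}.
$$

The quantities $T_i$, $\hat G$ and $Z_i$ lie between positive constants. Lemma 1 therefore gives

$$
\mu(\xi_i^2+Q_i)\le-\ddot T_i\le L(\xi_i^2+Q_i)
$$

for constants $L>\mu\ge0$, with $\mu>0$ in the strict case. Multiplying by $\omega_i$ and summing, we obtain from (8)

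$$
\mu\|\boldsymbol\xi\|_d^2\le-\frac{d^2\hat P}{dt^2}\le L\|\boldsymbol\xi\|_d^2,\qquad\|\boldsymbol\xi\|_d^2=\sum_id_i\xi_i^2. \tag{18}
$$

This proves the claims on concavity, global optimality and uniqueness.

The rates follow from the standard projected gradient argument [13, Ch. 10]. Algorithm 1 chooses $\boldsymbol z^{k+1}$ to maximize

$$
M(\boldsymbol y)=\hat P(\boldsymbol z^k)+\nabla\hat P(\boldsymbol z^k)^T(\boldsymbol y-\boldsymbol z^k)-\tfrac L2\|\boldsymbol y-\boldsymbol z^k\|_d^2
$$

over $\mathcal Z^n$. Hence $\hat P(\boldsymbol z^{k+1})\ge M(\boldsymbol z^{k+1})\ge M(\boldsymbol y)+\frac L2\|\boldsymbol y-\boldsymbol z^{k+1}\|_d^2$. Using (18) again, every feasible $\boldsymbol y$ satisfies

$$
\hat P(\boldsymbol y)-\hat P(\boldsymbol z^{k+1})\le\tfrac{L-\mu}2\|\boldsymbol y-\boldsymbol z^k\|_d^2-\tfrac L2\|\boldsymbol y-\boldsymbol z^{k+1}\|_d^2. \tag{19}
$$

Taking $\boldsymbol y=\boldsymbol z^k$ shows that the values are nondecreasing. Now take $\boldsymbol y=\boldsymbol z^*$, a maximizer of $\hat P$ with value $\hat P^*$. Then (19) telescopes, and it also shows that the squared distance to $\boldsymbol z^*$ contracts by $1-\mu/L$. Thus

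$$
\hat P^*-\hat P(\boldsymbol z^k)\le\tfrac L2\min\{1/k,\,(1-\mu/L)^k\}\,\|\boldsymbol z^*-\boldsymbol z^0\|_d^2.
$$

Finally,

$$
\|\boldsymbol z^*-\boldsymbol z^0\|_d^2\le\sum_id_i\le(1+\alpha)\sum_i\omega_i,\qquad \hat P^*\ge P^*\ge C(b)(1-\alpha b)^3\sum_i\omega_i .
$$

For $\hat P=P$ this gives (9) and (10). In Theorem 2 we have $P\le\hat P\le\gamma P$, which gives (11). ■

## Appendix B: Proof of Theorem 1(b)

We first show that failure of (H) produces a finite farm with two separated optimal states. Copies of this farm then serve as binary variables.

A *chain* is a farm whose only edges are $(i-1,i)$, each with coefficient $\alpha$. Its weights are arbitrary positive numbers. Its *profile* is the continuous function

$$
\Phi(v)=\max\{P(\boldsymbol u):u_1=v\}=\omega_1C(v)+F(v),
$$

where $F$ does not depend on $\omega_1$. The chain is *split* if the set of maximizers of $\Phi$ is not an interval. Single points count as intervals.

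***Lemma 2:*** Suppose no chain is split. Then, for all $u_1,\dots,u_m\in(\ell,b)$, the action $(u_1,\dots,u_m,b)$ is a global maximizer for some chain.

*Proof:* We use induction on $m$. The case $m=0$ is clear. Suppose $(u_2,\dots,u_m,b)$ is optimal for a chain $\Gamma$. Divide the first weight of $\Gamma$ by $(1-\alpha u_1)^3$, and place a new turbine of weight $t>0$ in front.

The new profile is $tC+F$, where $F$ is strictly decreasing and independent of $t$. Its set of maximizers $M_t$ is a compact interval by hypothesis. This set tends to $\{\ell\}$ as $t\to0$ and to $\{b\}$ as $t\to\infty$. Limits of maximizers are maximizers, so the sets

$$
\{t:\min M_t\le u_1\},\qquad\{t:\max M_t\ge u_1\}
$$

are closed in $(0,\infty)$. They are nonempty and cover $(0,\infty)$, so they intersect. At a common point, $u_1\in M_t$. When the new turbine uses $u_1$, the remaining turbines face exactly the objective of $\Gamma$. ■

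***Lemma 3:*** If (H) fails, a split chain exists.

*Proof:* Suppose no chain is split. On $[\ell,b)$ define

$$
A=\frac{C'}C,\qquad B=\frac{\alpha}{1-\alpha u},\qquad K=-\frac{C''}{C'}. \tag{20}
$$

Take any $u_1,\dots,u_m\in(\ell,b)$ and the chain from Lemma 2. Write $A_i=A(u_i)$, and similarly for $B$ and $K$. At the maximizer, the first-order conditions are $P_iA_i=3P_{i+1}B_i$ for $i\le m$. Consequently,

$$
\frac{\partial^2P}{\partial u_i^2}=-P_iA_iK_i+6P_{i+1}B_i^2=-P_iA_i(K_i-2B_i),
$$

$$
\frac{\partial^2P}{\partial u_i\partial u_{i+1}}=-3P_{i+1}A_{i+1}B_i\qquad(i<m).
$$

Scale row and column $i$ of the negative Hessian by $(P_iA_i)^{-1/2}$. The result is a positive semidefinite tridiagonal matrix, with diagonal entries $K_i-2B_i$ and off-diagonal entries $\sqrt{3B_iA_{i+1}}>0$. This holds for *every* finite sequence in $(\ell,b)$.

The pivots $D_i$ of Gaussian elimination satisfy

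$$
\sigma_0=0,\qquad D_i=K_i-2B_i-A_i\sigma_{i-1},\qquad\sigma_i=3B_i/D_i. \tag{21}
$$

All pivots are positive. A first nonpositive pivot cannot be negative, by semidefiniteness. It cannot be zero either, since appending a point would give a semidefinite Schur complement with a zero diagonal entry and a nonzero entry in the same row.

Let $\sigma>0$ be the supremum of all $\sigma_i$ over all finite sequences. Appending any $u\in(\ell,b)$ to any sequence gives

$$
K(u)-2B(u)-A(u)\sigma_i>0,
$$

so $\sigma$ is finite. The next value in (21) is at most $\sigma$, so in fact

$$
K(u)-2B(u)-A(u)\sigma_i\ge3B(u)/\sigma.
$$

Taking the supremum over $\sigma_i$ yields

$$
\sigma A(u)+(2+3/\sigma)B(u)\le K(u). \tag{22}
$$

Multiplying by $C'(u)$ gives $\Delta_\sigma\le0$ on $(\ell,b)$, and hence on $I$ by continuity. Thus (H) holds. ■

For a graph $X=(\mathcal V,\mathcal E)$, let $\operatorname{mc}(X)$ be the size of a maximum cut.

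***Lemma 4:*** Suppose a split chain exists, and let $\eta>0$. There are $\varepsilon_0>0$ and a polynomial-time construction with the following properties. It maps each cubic graph $X$, with an arbitrary edge orientation, to a farm in $\mathcal F(\alpha)$ with $\Theta(|\mathcal E|)$ turbines, unit weights, rational coefficients and bounded degree. Each action $\boldsymbol u$ determines a cut of $X$ whose size satisfies

$$
\operatorname{mc}(X)-\operatorname{cut}(\boldsymbol u)\le\eta|\mathcal E|\Big(1+\frac{1-P(\boldsymbol u)/P^*}{\varepsilon_0}\Big). \tag{23}
$$

The construction is local. Each vertex and edge carries a bounded group of turbines, determined by the adjacent orientations. Wake edges join only equal or incident groups. The side of a vertex in the cut is computed from the actions in its own group.

*Proof:* Fix a split chain with first weight $\tau$, profile $\Phi$ and optimal value $\Phi^*$. Its set of maximizers is compact and not an interval. Hence there are $m_-<m_+$ with

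$$
\Phi(m_\pm)=\Phi^*,\qquad\Phi<\Phi^*\ \text{ on }(m_-,m_+). \tag{24}
$$

Fix a rational $m_0\in(m_-,m_+)$. Write $[v]=m_-$ if $v\le m_0$, and $[v]=m_+$ otherwise. Put

$$
\lambda=\frac{m_+-m_-}{C(m_+)-C(m_-)},\qquad\chi(v)=\lambda\big(C(v)-C(m_-)\big)-(v-m_-).
$$

The function $\chi$ is strictly concave and vanishes at $m_\pm$. Thus $\kappa=\min\{\chi'(m_-),-\chi'(m_+)\}$ is positive, and

$$
\chi(v)\le-\kappa\,|v-[v]|\qquad\text{for }v\in I\setminus(m_-,m_+). \tag{25}
$$

*Step 1: Construction.* The constants $\theta_x$, then $\Lambda>0$, then a small $\epsilon>0$ are chosen below. For each $x\in\mathcal V\cup\mathcal E$, take one copy of the split chain. Call its first turbine the root of $x$, and denote the action of this root by $v_x$. Make the following changes.

- Give each root the weight $\tau+\epsilon(\Lambda\lambda+\theta_x)$.
- Behind each root, add a turbine of weight $\Lambda/(3C(b))$, coupled to that root with coefficient $\epsilon$.
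- For each oriented edge $e=(x,y)$, add a wake edge of coefficient $\epsilon$ from the root of $x$ to the root of $e$. Also add a turbine of weight one behind the roots of $e$ and $y$, with both coefficients equal to $\epsilon$.

The wake graph is acyclic. For small $\epsilon$, the weights are positive and the farm lies in $\mathcal F(\alpha)$.

Let $\tilde P(\boldsymbol v)$ be the maximum power for given root actions. The added turbines have no downstream neighbors, so they use $b$. The remainder of chain $x$ contributes $F(v_x)$. Expanding in $\epsilon$ gives, uniformly in $\boldsymbol v$ and $X$,

$$
\tilde P(\boldsymbol v)=c_X+\sum_x\big(\Phi(v_x)-\Phi^*\big)+\epsilon\Lambda\sum_x\chi(v_x)+\epsilon\Psi(\boldsymbol v)+O(\epsilon^2|\mathcal E|). \tag{26}
$$

Here $c_X$ is independent of $\boldsymbol v$, and

$$
\Psi(\boldsymbol v)=\sum_x\theta_xC(v_x)-3\sum_{e=(x,y)}\Big(\tau\,C(v_e)\,v_x+C(b)\sqrt{v_e^2+v_y^2}\Big).
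$$

*Step 2: Binary actions.* Encode $v_x=m_\pm$ by $s_x=\pm1$. Every function of two signs is an affine function plus a multiple of their product. The product terms of edge $e=(x,y)$ in $\Psi$ are $-J_1s_es_x+J_2s_es_y$, where

$$
J_1=\tfrac34\tau\big(C(m_+)-C(m_-)\big)(m_+-m_-)>0,
$$

$$
J_2=\tfrac34C(b)\Big(2\sqrt{m_+^2+m_-^2}-\sqrt2\,(m_++m_-)\Big)>0.
$$

Since $C(m_+)\ne C(m_-)$, we can choose $\theta_x$ to cancel the term linear in $s_x$. These constants take finitely many values, determined by the adjacent orientations. Up to an additive constant, $\Psi$ then equals

$$
\sum_{e=(x,y)}s_e\,(J_2s_y-J_1s_x).
$$

The best $s_e$ contributes $J_1+J_2$ if $s_x\ne s_y$, and $|J_1-J_2|$ otherwise. Maximizing $\Psi$ over the edge signs therefore gives $c_X'+J\cdot\operatorname{cut}$. Here $J=2\min\{J_1,J_2\}$, the cut is defined by the vertex signs, and $c_X'$ does not depend on them.

*Step 3: Rounding.* Since $X$ is cubic, $\Psi$ is Lipschitz in each coordinate with a constant $\Lambda_0>0$ independent of $X$. Take $\Lambda=\Lambda_0/\kappa$ and set $\psi(v)=\Lambda\chi(v)+\Lambda_0|v-[v]|$. By (26),

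$$
\tilde P(\boldsymbol v)\le c_X+\epsilon\Psi([\boldsymbol v])+\sum_x\big(\Phi(v_x)-\Phi^*+\epsilon\psi(v_x)\big)+O(\epsilon^2|\mathcal E|).
$$

By (25), $\psi\le0$ outside $(m_-,m_+)$. It is also bounded and tends to zero at $m_\pm$. Hence, for each $\zeta>0$, we have $\psi\le\zeta$ outside some compact subinterval of $(m_-,m_+)$. On that subinterval, $\Phi-\Phi^*$ is at most a negative constant, by (24). It follows that

$$
\sup_{v\in I}\big(\Phi(v)-\Phi^*+\epsilon\psi(v)\big)=o(\epsilon).
$$

Define $\operatorname{cut}(\boldsymbol u)$ by rounding the actions of the vertex roots. Step 2 now gives

$$
P(\boldsymbol u)\le c_X+\epsilon c_X'+\epsilon J\operatorname{cut}(\boldsymbol u)+o(\epsilon)|\mathcal E|.
$$

Evaluating (26) at the best binary action gives

$$
P^*\ge c_X+\epsilon c_X'+\epsilon J\operatorname{mc}(X)-O(\epsilon^2|\mathcal E|).
$$

We can therefore fix $\epsilon$, independently of $X$, so that

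$$
\epsilon J\big(\operatorname{mc}(X)-\operatorname{cut}(\boldsymbol u)\big)\le P^*-P(\boldsymbol u)+\tfrac12\eta\epsilon J|\mathcal E|. \tag{27}
$$

*Step 4: Rational data.* The weights and coefficients come from a fixed finite set, and the degrees are bounded. Replace each coefficient by a nearby positive rational that is no larger, and each weight by the square of a nearby rational. Choose these so that $P$ changes uniformly by at most $\eta\epsilon J|\mathcal E|/4$. Then (27) holds with $\eta$ in place of $\eta/2$. Since $P^*\le c_3|\mathcal E|$ for a constant $c_3$, (23) follows with $\varepsilon_0=\eta\epsilon J/c_3$.

*Step 5: Identical turbines.* Scale all weights by one fixed factor so that $\omega_j=k_j^2$ with positive integers $k_j$. This leaves $P/P^*$ unchanged. Replace turbine $j$ by $k_j^2$ copies of weight one. For each edge $(j,i)$, join every copy of $j$ to every copy of $i$ with coefficient $a_{ji}/k_j$. The wake strengths are unchanged, and the degrees remain bounded.

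Given an action of the new farm, let $\bar u_j\in I$ be the root mean square of the actions of the copies of $j$. Every copy of $i$ has deficit $\delta_i(\bar{\boldsymbol u})$. The function $s\mapsto C(\sqrt s)$ is concave, so the new farm produces at most $P(\bar{\boldsymbol u})$, with equality when the copies agree. The two farms thus have the same optimum, and (23) holds for the cut defined by $\bar{\boldsymbol u}$. Computing this cut only requires comparing $\bar u_j^2$ with $m_0^2$. ■

*Proof of Theorem 1(b):* By Lemma 3 there is a split chain. Choose $m_-<m_0<m_+$ as in (24), and increase its first weight by a small $t>0$.

The maximum power subject to $u_1\le m_0$ lies between $\Phi^*$ and $\Phi^*+tC(m_0)$. For small $t$ it is not attained at $u_1=m_0$, because $\Phi(m_0)+tC(m_0)<\Phi^*$. It is therefore attained at a local maximizer of (3). This point is not global, since the value $\Phi^*+tC(m_+)$ is attainable.

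*NP-hardness.* There is $\eta_0>0$ such that finding a cut of size at least $(1-\eta_0)\operatorname{mc}(X)$ in a cubic graph is NP-hard [14]. Apply Lemma 4 with $\eta=\min\{\eta_0/4,\,0.01\}$. If $P(\boldsymbol u)\ge(1-\varepsilon_0)P^*$, then (23) and $\operatorname{mc}(X)\ge|\mathcal E|/2$ give

$$
\operatorname{cut}(\boldsymbol u)\ge\operatorname{mc}(X)-2\eta|\mathcal E|\ge(1-\eta_0)\operatorname{mc}(X).
$$

*Round complexity.* We use an indistinguishability argument of the type introduced by Linial [15]. There are infinitely many cubic graphs $X$ of girth $\Omega(\log|\mathcal V|)$ whose smallest adjacency eigenvalue is at least $-2\sqrt2$ [16]. The Rayleigh quotient bound gives

$$
\operatorname{mc}(X)\le\frac{3+2\sqrt2}6\,|\mathcal E|<0.972\,|\mathcal E|.
$$

Orient $X$ arbitrarily. Let $X_1$ consist of two disjoint copies of $X$, and let $X_2$ be the bipartite double cover of $X$. Both inherit the orientation. Their farms have the same number $n=\Theta(|\mathcal V|)$ of turbines. Assign identifiers uniformly at random.

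Suppose the algorithm stops after fewer rounds than a sufficiently small constant times the girth. Consider an edge of $X$ and any of its lifts to $X_1$ or $X_2$. By locality of the construction, the turbines in the groups of its two endpoints see isomorphic neighborhoods for all these lifts. Every lift is therefore cut with the same probability. Hence the expected cut fractions in $X_1$ and $X_2$ are equal.

Since $X_2$ is bipartite, taking expectations in (23) shows that this fraction is at least $1-2\eta\ge0.98$. In $X_1$ it is less than $0.972$. This contradiction proves the bound $\Omega(\log n)$. ■

## Appendix C: Proof of Corollaries 1 and 2

*Proof of Corollary 1:* For (2), the functions in (20) are

$$
A=\frac1u-\frac2{1-u},\qquad B=\frac1{1/\alpha-u},\qquad K=\frac1{1-u}+\frac3{1-3u}.
$$

For $u<1/3$, the inequality $\Delta_\sigma(u)\le0$ is equivalent to (22). At $u=1/3$ we have $\Delta_\sigma=-2$.

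Suppose (22) holds at $u=\ell$. Then $2B(\ell)\le K(\ell)$. Since

$$
K'=\frac1{(1-u)^2}+\frac9{(1-3u)^2}\ge\frac{K^2}2,
$$

the function $1/B-2/K$ is nondecreasing. Thus $2B\le K$ on $I\setminus\{1/3\}$. It follows that

$$
\big(\log(B/K)\big)'=B-K'/K\le B-K/2\le0.
$$

The ratio $A/K$ also decreases. Hence (22) at $\ell$ implies $\Delta_\sigma\le0$ on all of $I$, and strict inequality at $\ell$ implies strict inequality on $I$.

Minimizing over $\sigma$ shows that (H) is equivalent to $2B+2\sqrt{3AB}\le K$ at $\ell$. Solving this inequality for $B$ gives

$$
\frac1\alpha-\ell\ge\frac{\big(\sqrt{2K(\ell)+3A(\ell)}+\sqrt{3A(\ell)}\big)^2}{K(\ell)^2}.
$$

Substituting $A$ and $K$ yields (12). The strict case is identical. ■

*Proof of Corollary 2:* (a) Take $\alpha=\bar\alpha=\sigma=1$. Then $z=(1-u)^6$ and $G=u^2(1-u)^4$. Define

$$
\hat G=\begin{cases}27/1024-z/27,&0.1\le u\le1/4,\\ G,&1/4\le u\le0.33.\end{cases}
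$$

The first piece is the tangent line to $G$, as a function of $z$, at $u=1/4$. The second piece is concave by (13). Thus $\hat G$ is concave, continuously differentiable and piecewise $C^2$.

To compare $\hat G$ with $G$ on $[0.1,1/4]$, put $Y_t(u)=tG+z/27$. Then

$$
Y_t'(u)=\tfrac29(1-u)^3\big(9t\,u(1-3u)-(1-u)^2\big).
$$

For $t=1$, the last factor is $(1-4u)(7u-1)$, so $Y_1$ is largest at an endpoint of $[0.1,1/4]$. We have $Y_1(0.1)=0.026244<27/1024=Y_1(1/4)$. Therefore $G\le\hat G$.

For $t=16/15$, the last factor is $(-149u^2+58u-5)/5$. Its larger root exceeds $1/4$. The minimum of $Y_t$ on $[0.1,1/4]$ is therefore at the smaller root $u_0=(29-4\sqrt6)/149$, where

$$
Y_{16/15}(u_0)>0.02638>27/1024 .
$$

Therefore $\hat G\le(16/15)G$, and Theorem 2 applies with $\gamma^2=16/15$.

At an action with all $u_i\ge1/4$, the functions $P$ and $\hat P$ have equal values and gradients. If this action is stationary for $P$, it maximizes the concave function $\hat P\ge P$. It therefore maximizes $P$.

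(b) Let $\boldsymbol u$ be stationary, and let $u_j=m$ be its smallest coordinate. Suppose $m<b$. Then $\partial P/\partial u_j\le0$. Since $\delta_i\ge\alpha_im$ for every $i$,

$$
\omega_jC'(m)(1-\alpha b)^3\le3C(b)\sum_{i\in\bar{\mathcal N}_j}\frac{\omega_ia_{ji}^2}{\alpha_i}\le\frac49\beta\,\omega_j .
$$

Hence

$$
C'(m)\le\frac49\cdot\frac{0.55}{(1-0.55/3)^3}<0.449<C'(0.155),
$$

so $m>0.155$. Every stationary point thus lies in $[0.155,0.33]^n$ and is stationary for that smaller box. By (12), $\alpha_c(0.155)>0.57$. Corollary 1 and Theorem 1(a) show that there is at most one such point. A global maximizer of (3) exists and is stationary, which completes the proof. ■
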